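\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,bm,amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\pen}{\mathrm{pen}}

\begin{document}
\title{Penalizing the threshold beats\\ every penalty on model size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information criteria charge a regression model for the number of variables that
it retains. Ho and Nguyen (2025) charge it instead for the threshold at which
its estimated coefficients were cut. We ask whether the second kind of penalty
can do anything that the first cannot. To this end, we compare the expected
number of selection errors of a rule with one plus that of the best threshold,
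in the worst case over signals with at most $p/2$ non-zero coordinates out of
$p$. For orthogonal designs with Gaussian noise, the least ratio attainable by a
penalty on model size is asymptotic to $p^{1/4}(24\pi\log p)^{-1/8}$, and the
optimal charge is about $\frac32\log p$ per variable. SLOPE and step-up or
step-down tests can do no better. In contrast, an explicit penalty on the
threshold has ratio at most $10$, for every $p$. We show that the shape of this
penalty is essentially forced, and that a multiple of it keeps the ratio bounded
on every well-conditioned design.
\end{abstract}

\section{Introduction}

Penalized least squares is among the most common ways of deciding which
covariates belong in a regression. The penalty is usually a function of the
number of retained covariates. This is so for the AIC and the BIC, for the risk
inflation criterion (RIC) of \citet{fg}, and for the nonlinear penalties of
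\citet{abdj} and \citet{bm}. We call these \emph{size penalties}.

We work in the linear model
\[
\bm Y=\mathbf X\bm\beta_0+\bm\epsilon,
\]
with design $\mathbf X\in\mathbb R^{n\times p}$. The target is the irrelevant set
$\cS_0=\{j\in[p]:\beta_{0,j}=0\}$, and $s=p-|\cS_0|$ is the number of relevant
coordinates. An estimate $\hat\cS$ is judged by its Hamming loss
$|\hat\cS\triangle\cS_0|$, the number of misclassified variables.

\citet{hn} introduced a different kind of criterion. They discard the variables
whose estimated coefficients fall below a threshold, refit, and add to the
residual sum of squares a decreasing function of the threshold itself. We call
this a \emph{threshold penalty}. They prove consistency for fixed $p$, and leave
open how the penalty should be designed. Since size penalties are also
consistent for fixed $p$, a prior question arises, which does not appear to have
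been asked: is anything gained by penalizing the threshold rather than the size?

We show that a power of $p$ is gained. We measure a rule by its \emph{Hamming
inflation}, the worst-case ratio of its expected loss to one plus that of the
best fixed threshold. For orthogonal designs and $s\le p/2$, we prove that
\[
\inf_{\text{size penalties}}\text{inflation}
\sim\left(\frac{p^2}{24\pi\log p}\right)^{1/8},
\qquad
\inf_{\text{threshold penalties}}\text{inflation}\le10 .
\]
The first infimum is over all functions of the model size, with no assumption on
their shape. It remains polynomial in $p$ when $s\le p^{1-\vartheta}$, for any
$\vartheta\in(0,1)$, and we find the exponent. The second bound is achieved by
charging twice the reduction in the residual sum of squares that thresholding
would be expected to produce on pure noise. Every threshold penalty with bounded
inflation has essentially this shape, and the bounded inflation extends to
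correlated designs.

Our criterion is the Hamming analogue of the risk inflation of \citet{fg}, who
treat squared error and find that $2\log p$ per variable is asymptotically
optimal. The analysis of the threshold penalty proceeds by comparison with the
objective of the support line procedure of \citet{sxf}. The observation that
this objective estimates the classification loss is theirs. We also use
classical results on random walks \citep{kac,spitzer,kingman} and a Gaussian
H\"older inequality of \citet{cdp}.

There is a substantial literature on thresholds under Hamming and related
losses. The optimal threshold depends on both the number and the strength of the
signals \citep{jj,bnst}. The procedure of \citet{bh} is optimal near the
detection boundary \citep{bcfg,nr}, and attains the optimal rate for stronger
signals if its level is tuned to their strength \citep{rrjw}. \citet{sxf} show by
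example that no single level suits all alternatives. These works do not give a
lower bound over all size penalties, or identify the best one.

On the positive side, \citet{acr} obtain sharp adaptive results at the boundary.
For strong signals, they determine when minimax rates over beta-min classes can
be attained adaptively. Our upper bounds instead hold signal by signal, in
finite samples and with no beta-min condition. For the support line procedure,
\citet{sxf} obtain an excess loss of order $p^{1/3}$ in a fixed two-groups
model, and \citet{ws} obtain a finite-sample bound with a slower rate.
Remainders of this size do not yield bounded inflation.

Section 2 defines the two kinds of criteria and the inflation. Section 3
contains the main results, Section 4 applies them to familiar penalties, and
Section 5 concludes. The two longer proofs are in the Appendix.

\section{The selection criteria}

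We make the following assumption throughout. A random design that is independent
of the noise can be handled by conditioning.

\begin{assumption}\label{a:gauss}
The design $\mathbf X$ is fixed and has rank $p$, and
$\bm\epsilon\sim\mathrm N(\bm 0,\sigma^2\mathbf I)$ with $\sigma$ known.
\end{assumption}

Let $z_j$ be the $j$th ordinary least squares (OLS) coefficient divided by its
standard deviation. Then $\bm z\sim\mathrm N(\bm\theta,\mathbf C)$, where
$\mathbf C$ is a correlation matrix and $\theta_j=0$ exactly when $j\in\cS_0$.
Let $\sigma^2Q(\cS)$ be the residual sum of squares after the variables in $\cS$
are removed, so that
\begin{equation}\label{eq:Q}
Q(\cS)=Q(\emptyset)+\min_{\bm b:\,\bm b_\cS=\bm 0}
(\bm z-\bm b)^\top\mathbf C^{-1}(\bm z-\bm b).
\end{equation}
Our exact results concern the following case, in which the minimum in
\eqref{eq:Q} is $\sum_{j\in\cS}z_j^2$.

\begin{assumption}\label{a:orth}
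The columns of $\mathbf X$ are orthogonal: i.e., $\mathbf C=\mathbf I$.
\end{assumption}

For a standard normal $Z$, with upper tail $\bar\Phi$, we write
\[
G(t)=\PP(|Z|\ge t),\qquad H(t)=\E[Z^2\mathbf 1(|Z|\ge t)],\qquad
F_a(t)=\PP(|Z+a|<t).
\]
We use the equivalence $G(t)\sim\sqrt{2/\pi}\,t^{-1}e^{-t^2/2}$, as
$t\to\infty$, and the standard facts
\begin{gather}
G(u)\le e^{-(u^2-t^2)/2}G(t)\quad\text{for }u\ge t\ge0,\label{eq:G}\\
\max(1,t^2)\,G(t)\le H(t)=t^2G(t)+\int_t^\infty2uG(u)\,du\le(t^2+2)G(t).
\label{eq:H}
\end{gather}

\subsection{Thresholds and inflation}

The threshold $t\in[0,\infty]$ discards the set $\cS(t)=\{j:|z_j|<t\}$. Its false
positives are $\cV(t)=\cS_0\setminus\cS(t)$ and its misses are
$\cM(t)=\cS(t)\setminus\cS_0$. We denote their numbers by $V(t)$ and $M(t)$. The
loss is $L(t)=V(t)+M(t)$, and $N(t)=s+V(t)-M(t)$ variables are retained. The best
threshold for the signal $\bm\theta$ has risk
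\[
R^*=R^*(\bm\theta)=\min_{t\in[0,\infty]}\E L(t),
\]
and we let $t^\circ$ be a minimizer. When the non-zero $|\theta_j|$ are equal,
$R^*$ is the quantity that governs the minimax Hamming risk in \citet{bnst}.
Given a sparsity bound $\bar s\le p/2$, the Hamming inflation of a rule
$\hat\cS$ is
\[
I_{\bar s}(\hat\cS)=\sup_{\bm\theta:\,s\le\bar s}
\frac{\E|\hat\cS\triangle\cS_0|}{1+R^*(\bm\theta)} .
\]
An offset in the denominator is needed because $R^*(\bm0)=0$.

\subsection{Penalty functions}

A threshold penalty is a deterministic non-increasing function
$P:[0,\infty]\to[0,\infty]$ that is finite on $(0,\infty]$. It selects
$\cS(\hat t)$, where $\hat t$ is the largest minimizer of
\begin{equation}\label{eq:crit}
Q(\cS(t))+P(t),\qquad t\in[0,\infty].
\end{equation}
This minimizer belongs to $\{|z_1|,\dots,|z_p|,\infty\}$, so $p+1$ nested fits
suffice. Up to scaling, \eqref{eq:crit} is the criterion of \citet{hn} for the
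standardized OLS estimator, with their deterministic grid replaced by all
thresholds. We retain a coefficient that equals the threshold so that the
minimum is attained.

A size penalty is any deterministic function $\pen:\{0,\dots,p\}\to\mathbb R$. It
selects a minimizer of $Q(\cS)+\pen(p-|\cS|)$, with ties resolved in favor of
the smaller model. Under Assumption \ref{a:orth}, this is a special case of the
following construction. Let $|z|_{(1)}\ge\dots\ge|z|_{(p)}$ be the ordered
magnitudes, and let $g_1,\dots,g_p:[0,\infty)\to\mathbb R$ be deterministic and
non-decreasing. The corresponding \emph{rank-additive rule} retains the
$\hat k$ largest coordinates, where
\[
\hat k=\min\left\{\underset{0\le k\le p}{\arg\max}\ \sum_{i\le k}
g_i\left(|z|_{(i)}\right)\right\}.
\]
Size penalties correspond to $g_i(x)=x^2-\pen(i)+\pen(i-1)$. With orthonormal
columns, $g_i(x)=x-\lambda_i$ gives the support of SLOPE \citep{slope}, and in
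particular that of the LASSO. The step-up test with critical values $\lambda_i$
has $g_i(x)=\mathbf 1(x\ge\lambda_i)$, and the step-down test has
$g_i(x)=1-(p+1)\mathbf 1(x<\lambda_i)$. All of these functions may depend on
$n$, $p$, $\sigma$ and $\bar s$.

\section{Theoretical results}

We begin with the obstruction that size penalties face. A rule that admits few
false positives when the signals are very strong must be strict near every
possible model size. The next lemma shows that it then cannot be lenient on any
data.

\begin{lem}\label{l:dom}
Under Assumption \ref{a:orth}, consider a rank-additive rule with
$I_{\bar s}\le I$. Suppose that $m\in\mathbb N$ and $\tau>0$ satisfy
\begin{equation}\label{eq:domhyp}
I/m+\PP\left\{\mathrm{Bin}(p-\bar s,G(\tau))<m\right\}<1 .
\end{equation}
Then, for every data vector, either $\hat k>\bar s$ or $\hat k<N(\tau)+2m$.
Consequently, if $s\le\bar s$,
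\begin{equation}\label{eq:dom}
|\hat\cS\triangle\cS_0|\ge\min\{\bar s-s,M(\tau)\}-V(\tau)-2m .
\end{equation}
\end{lem}

\begin{proof}
Suppose that some $\bm z$ gives $\hat k=k$ with $N(\tau)+2m\le k\le\bar s$.
Consider a signal with $k-m$ coordinates equal to $A$ and the others zero, and
let $A\to\infty$. Then $R^*\to0$, so the loss is at least $m$ with probability at
most $I/m+o(1)$. Moreover, fewer than $k$ coordinates reach $\tau$ with
probability at most $\PP\{\mathrm{Bin}(p-\bar s,G(\tau))<m\}+o(1)$.

By \eqref{eq:domhyp}, there is thus a vector $\bm z'$ with $|z'|_{(k)}\ge\tau$,
at which the rule retains $k'$ variables for some $k'\in(k-2m,k)$. For
$k'<i\le k$, we have $|z|_{(i)}<\tau\le|z'|_{(i)}$. Therefore
\[
\sum_{k'<i\le k}g_i\left(|z|_{(i)}\right)\le
\sum_{k'<i\le k}g_i\left(|z'|_{(i)}\right)\le0,
\]
by the optimality of $k'$ at $\bm z'$. This contradicts the fact that $k$ is the
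smallest maximizer at $\bm z$. Finally, \eqref{eq:dom} follows because the loss
is at least $|\hat k-s|$.
\end{proof}

To state the resulting inflation, we define, for $\alpha\in(0,1/2]$,
\[
\Gamma_p=\left\{\frac{\alpha^3p^2}{6\pi(1-\alpha)\log p}\right\}^{1/8}.
\]
For $\vartheta\in(0,1)$ and $y\in[\sqrt\vartheta,1]$, we also define
\[
d(x)=\frac{(x^2-\vartheta)_+}{2x},\qquad
\chi(y)=\max_{0<x\le2}\left\{d(x)^2-(x-y)_+^2\right\}.
\]
The function $\chi$ is continuous and non-decreasing. It vanishes at
$\sqrt\vartheta$, since $d(x)\le(x-\sqrt\vartheta)_+$, and is positive beyond
that point, as is seen by taking $x=y$. Hence $\chi(y)=1-y^2$ has a unique
solution $y_\vartheta\in(\sqrt\vartheta,1)$. We put
$\rho(\vartheta)=1-y_\vartheta^2>0$.

\begin{thm}\label{t:size}
Under Assumption \ref{a:orth}, let $I^*$ be the infimum of $I_{\bar s}$, either
over all size penalties or over all rank-additive rules. Let $p\to\infty$.
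\begin{itemize}
\item[(a)] If $\bar s=\lfloor\alpha p\rfloor$, then $I^*\sim\Gamma_p$. This is
attained by $\pen(k)=\sum_{i\le k}\tau_i^2$, where
$\{p-\min(i,\bar s)\}\,G(\tau_i)=\Gamma_p$. In particular,
$\tau_i^2\sim\frac32\log p$.
\item[(b)] If $\bar s=\lfloor p^{1-\vartheta}\rfloor$, then
$I^*=p^{\rho(\vartheta)+o(1)}$. This is attained by
$\pen(k)=2y_\vartheta^2\,k\log p$.
\end{itemize}
\end{thm}

The proof is in Appendix \ref{app:size}. In (a), two signals are in conflict. If
the non-zero coordinates are very large, a cut at $\tau$ makes of order
$pG(\tau)$ errors, while the oracle makes almost none. If they equal $4\tau/3$,
the same cut makes of order $e^{\tau^2/6}$ times as many errors as the oracle.
The two signals have nearly the same size, so a size penalty treats them alike.

A threshold penalty is not subject to Lemma \ref{l:dom}, because the price of
retaining one more variable depends on its distance from the previous one. To
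exploit this, we first control the false positives at all thresholds at once.

\begin{lem}\label{l:xi}
Under Assumption \ref{a:orth}, for $\gamma>1$, the variable
$\Xi=\sup_t\{V(t)-\gamma pG(t)\}$ satisfies $\E\,\Xi\le1/\{2(\gamma-1)\}$.
\end{lem}

\begin{proof}
We use two facts about integrable partial sums $S_k$, with $S_0=0$. If the
increments are exchangeable, then
$\E\max_{0\le k\le r}S_k=\sum_{k=1}^r\E(S_k)_+/k$ \citep{kac,spitzer}. If they
are independent and identically distributed, with mean $-\mu<0$ and variance
$v$, then $\E\sup_kS_k\le v/(2\mu)$ \citep{kingman}.

The variables $U_j=G(|z_j|)$, $j\in\cS_0$, are independent and uniform. Thus
$S_k=\#\{j:U_j\le k/r\}-\gamma pk/r$, for $k\le r$, has exchangeable increments.
Let $S_k'$ have independent increments distributed as
$\mathrm{Poisson}(p/r)-\gamma p/r$. A binomial variable is dominated in convex
order by the Poisson variable with the same mean, and $|\cS_0|\le p$, so
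$\E(S_k)_+\le\E(S'_k)_+$. The two facts give
\[
\E\max_{k\le r}S_k\le\E\max_{k\le r}S_k'\le\frac1{2(\gamma-1)} .
\]
As $r\to\infty$ along powers of two, $\max_{k\le r}S_k$ increases to $\Xi$.
\end{proof}

\begin{thm}\label{t:thr}
Under Assumption \ref{a:orth}, let $P(t)=2pH(t)$. Then, for every $p$ and
$\bm\theta$,
\[
\E L(\hat t)\le B+2+2\sqrt{2B+1},\qquad
B=\inf_{0<t\le\infty}\left\{\left(p+s+\frac{4p}{t^2}\right)G(t)+\E M(t)\right\}.
\]
Consequently, $I_{\bar s}\le10$ for every $\bar s\le p/2$. Moreover,
$\E L(\hat t)\le\{1+o(1)\}R^*$ along any sequence of signals with $s/p\to0$ and
$R^*\to\infty$.
\end{thm}

\begin{proof}
Let $\nu$ be the law of $|Z|$, and consider the signed measure
$\mu=2p\nu-\sum_j\delta_{|z_j|}$. Up to a term that is free of $t$, the criterion
\eqref{eq:crit} equals $W(t)=\int_{[t,\infty)}u^2\,d\mu(u)$. Its unweighted
version,
\[
D(t)=\mu[t,\infty)=2pG(t)-V(t)+M(t)-s,
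\]
is the objective of the support line procedure at level $1/2$. We claim that,
almost surely,
\begin{equation}\label{eq:WD}
D(\hat t)\le D(t)+4pG(t)/t^2\qquad\text{for all }t\in(0,\infty].
\end{equation}
Note that $\hat t>0$ almost surely. If $t>\hat t$, then Fubini's theorem and the
minimality of $W(\hat t)$ give
\[
D(\hat t)-D(t)=\frac{W(\hat t)-W(t)}{t^2}
+\int_{\hat t}^t\frac{2\{W(\hat t)-W(u)\}}{u^3}\,du\le0 .
\]
If $t<\hat t$, then $\int_{[t,\hat t)}u^2\,d\mu\ge0$, and so, by \eqref{eq:H},
\[
t^2\{D(\hat t)-D(t)\}\le\int_{[t,\hat t)}(u^2-t^2)\,d\mu
\le2p\{H(t)-t^2G(t)\}\le4pG(t).
\]
This proves \eqref{eq:WD}. Taking expectations yields $\E D(\hat t)+s\le B$.

Next, let $\gamma\in(1,2)$. Since $\gamma pG(\hat t)\ge V(\hat t)-\Xi$, we have
\[
D(\hat t)+s\ge\frac{2-\gamma}\gamma L(\hat t)-\frac2\gamma\,\Xi .
\]
With $x=(\gamma-1)/(2-\gamma)$, Lemma \ref{l:xi} therefore gives
\[
\E L(\hat t)\le\frac{\gamma B}{2-\gamma}+\frac1{(2-\gamma)(\gamma-1)}
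=B+2+(2B+1)x+\frac1x .
\]
Minimizing over $x>0$ proves the first assertion.

Now let $s\le p/2$. If $t^\circ\ge\sqrt2$, the choice $t=t^\circ$ shows that
$B\le7R^*$. Otherwise, the choice $t=\infty$ shows that
$B\le s\le p-s\le R^*/G(\sqrt2)\le7R^*$. Since $2\sqrt{14R^*+1}\le3R^*+8$, we
obtain $\E L(\hat t)\le10(1+R^*)$. Finally, $(p-s)G(t^\circ)\le R^*\le s$. If
$s/p\to0$, it follows that $t^\circ\to\infty$, and hence that
$B\le\{1+o(1)\}R^*$.
\end{proof}

Consistency for fixed $p$ places almost no restriction on the shape of a
threshold penalty. Bounded inflation, on the other hand, determines it up to
constant factors. Let $t_p$ solve $pG(t_p)=1$.

\begin{thm}\label{t:shape}
Under Assumption \ref{a:orth}, let $\bar s=\lfloor p/2\rfloor$. For each $I\ge1$,
there is a constant $c$, depending only on $I$, such that every threshold
penalty with $I_{\bar s}\le I$ satisfies
\[
\tfrac18\,pH(t)\le P(t)-P(t_p)\le c\,pH(t)
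\qquad\text{whenever }c\le pG(t)\le p/c .
\]
\end{thm}

\begin{proof}
Put $b=\log(300I)$ and $c_1=6e^{2b}$. For a large $t\le t_p$, write $h=pG(t)\ge1$,
$u=t-b/t$ and $t'=\sqrt{t^2+2}$. Let $\bm\theta^{(t)}$ have $\bar s$ coordinates
equal to $2u$ and the others zero. As $t\to\infty$,
\[
G(u)\sim e^bG(t),\qquad F_{2u}(t)\sim\tfrac12e^{2b}G(t),\qquad
F_{2u}(t')\sim\tfrac12e^{2b+1}G(t).
\]
Also $R^*\le\E L(u)\le pG(u)$ and $p/3\le\bar s\le p/2$. Hence there is
$t_0=t_0(I)\ge\sqrt2$ such that, for $t\in[t_0,t_p]$ and under $\bm\theta^{(t)}$,
\[
1+R^*\le3e^bh,\qquad\E M(t)\ge e^{2b}h/8,\qquad\E M(t')\le e^{2b}h .
\]
By the Markov and Chebyshev inequalities, each of the events
$L(\hat t)\le18Ie^bh$, $M(t)\ge e^{2b}h/16$ and $M(t')\le c_1h$ has probability
at least $5/6$. On the first two, $M(\hat t)<M(t)$. Thus, with probability at
least $1/2$,
\begin{equation}\label{eq:event}
\hat t<t,\qquad V(\hat t)\le c_1h,\qquad M(t')\le c_1h .
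\end{equation}

On this event, the minimality of \eqref{eq:crit} at $\hat t$ gives
\[
P(t)-P(t')\le P(\hat t)-P(t')\le\sum_{\hat t\le|z_j|<t'}z_j^2
\le2c_1(t^2+2)\,pG(t).
\]
The outer inequality is deterministic. We apply it at each of the points
$\sqrt{t^2+2i}\le t_p$, $i\ge0$, and sum. By \eqref{eq:G},
\[
P(t)-P(t_p)\le2c_1\,pG(t)\sum_{i\ge0}(t^2+2i+2)e^{-i}.
\]
In view of \eqref{eq:H}, this is the upper bound, provided that $c$ is large
enough, and in particular that $1/c\le G(t_0)$.

For the lower bound, we work under $\bm\theta^{(t_p)}$. By \eqref{eq:event}, with
probability at least $1/2$, we have $\hat t<t_p$ and $V(\hat t)\le c_1$. If
$pG(t)\ge c$ and $c$ is large, then Chebyshev's inequality gives
$V(t)\ge c_1+pG(t)/4$ with probability above $1/2$. On the intersection of these
events, $t<\hat t<t_p$ and
\[
P(t)-P(t_p)\ge P(t)-P(\hat t)\ge\sum_{t\le|z_j|<\hat t}z_j^2
\ge\tfrac14t^2pG(t)\ge\tfrac18pH(t).\qedhere
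\]
\end{proof}

Lastly, we drop orthogonality. The improvement in fit from retaining a variable
is then no longer a function of its own coefficient, but the same penalty shape
still works. The following result is proved in Appendix \ref{app:corr}.

\begin{assumption}\label{a:cond}
The eigenvalues of $\mathbf C$ lie in $[1/\kappa,\kappa]$, for some $\kappa\ge1$.
\end{assumption}

\begin{thm}\label{t:corr}
Under Assumption \ref{a:cond}, let $P(t)=KpH(t)$ with $K>\kappa^2$. Then, for all
$p$ and $\bar s\le p/2$, the inflation $I_{\bar s}$ is bounded by a constant that
depends only on $\kappa$ and $K$.
\end{thm}

For orthogonal designs, Theorem \ref{t:corr} covers every $K>1$, and no $K<1$
will do. Indeed, take $\bm\theta=\bm0$ and compare \eqref{eq:crit} at $\hat t$
and at $0$. This gives $\E\sum_{j\in\cV(\hat t)}z_j^2\ge(1-K)p$, and the
Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:minimal}
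\E V(\hat t)\ge(1-K)^2p/3\qquad\text{for }K<1.
\end{equation}
Thus $pH$ is a minimal penalty, and by Theorem \ref{t:thr}, twice this penalty
has leading constant one when $s/p\to0$ and $R^*\to\infty$. This is the pattern
behind the slope heuristic of \citet{bm}, an analogue of which \citet{hn}
suggested might exist for their criterion.

\section{Examples}

Table \ref{tab} collects the consequences for some familiar rules. Its entries
are derived from our results, not from simulation.

\begin{table}[ht]
\centering
\caption{Hamming inflation for orthogonal designs, with
$\bar s=\lfloor p/2\rfloor$.}\label{tab}
\medskip
\begin{tabular}{|ll|l|}
\hline
Rule & Penalty & Inflation\\
\hline\hline
AIC & $2k$ & order $p$\\
BIC, $n=p^b$, $1\le b\le2$ & $k\log n$ & $p^{\max(1-b/2,\,b/6)+o(1)}$\\
RIC & $2k\log p$ & $p^{1/3+o(1)}$\\
Benjamini--Hochberg, fixed level & & order $p$\\
Best size penalty & $\sim\frac32k\log p$ & $\sim p^{1/4}(24\pi\log p)^{-1/8}$\\
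\hline
Power of the threshold & $\lambda_pt^{-r}$ & tends to $\infty$\\
Below the minimal penalty & $KpH(t)$, $K<1$ & order $p$\\
Twice the minimal penalty & $2pH(t)$ & at most $10$\\
\hline
\end{tabular}
\end{table}

The AIC entry is seen at $\bm\theta=\bm0$. The BIC and RIC entries are justified
after Lemma \ref{l:J} in the Appendix. When there are $\bar s$ very large signals,
the Benjamini--Hochberg procedure at level $q$ retains every irrelevant variable
with $G(|z_j|)\le q\bar s/p$, which explains its entry.

The powers $\lambda_pt^{-r}$ are the shapes used in the experiments of
\citet{hn}. For fixed $r>0$, the values of $P(t)-P(t_p)$ at $t_p/3$ and at
$t_p/2$ have the constant ratio $(3^r-1)/(2^r-1)$. However,
$H(t_p/3)/H(t_p/2)\to\infty$. By Theorem \ref{t:shape}, the inflation diverges
for every choice of $\lambda_p>0$.

The separation develops slowly. At $p=10^6$, the leading term for the best size
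penalty is about $13$. Our bounds therefore do not rank the two kinds of penalty
in moderate dimensions.

\section{Conclusion}

Under Hamming loss, penalizing the threshold can achieve what no penalty on model
size can. A size penalty responds to how many signals there are, but not to how
far they stand from the noise, and this costs a power of $p$. The threshold
penalty $2pH(t)$ responds to both, and loses only a constant factor.

Three limitations remain. First, we assumed Gaussian noise with known variance,
and the penalty uses this knowledge. Second, for correlated designs our
benchmark is the best threshold for the OLS estimator, which need not be the
best of all selection rules. Other initial estimators, and the case $p>n$, are
not covered. Third, the lower bound concerns deterministic penalties and
critical values. It does not apply to rules in which these are estimated from
the data.

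\appendix
\part*{Appendix}

\section{Proof of Theorem \ref{t:size}}\label{app:size}

For $w>0$, define
\[
\Psi_w(a)=\min_{t\in[0,\infty]}\{wG(t)+F_a(t)\},\qquad
J_w(\tau)=\sup_{a>0}\frac{F_a(\tau)}{\Psi_w(a)} .
\]
The function $\Psi_w$ is non-increasing and at most $1$. For $w\le w'$, we have
$\Psi_w\le\Psi_{w'}\le(w'/w)\Psi_w$. If $ws\le p-s$, then
$\E L(t)\ge\sum_{j\notin\cS_0}\{wG(t)+F_{|\theta_j|}(t)\}$, and so
\begin{equation}\label{eq:comp}
R^*\ge\sum_{j\notin\cS_0}\Psi_w(|\theta_j|),\qquad\E M(\tau)\le J_w(\tau)R^* .
\end{equation}
If all non-zero coordinates equal $a$, then $R^*=s\Psi_{(p-s)/s}(a)$.

\begin{lem}\label{l:J}
Fix $w>0$. Then $\Psi_w(a)\sim2\sqrt{2w}\,\bar\Phi(a/2)$ as $a\to\infty$, and
\[
J_w(\tau)\sim\frac{F_{4\tau/3}(\tau)}{\Psi_w(4\tau/3)}
\sim\frac{e^{\tau^2/6}}{\sqrt{2w}}\qquad\text{as }\tau\to\infty .
\]
\end{lem}

\begin{proof}
The derivative of $wG(t)+F_a(t)$ has the sign of $e^{-a^2/2}\cosh(at)-w$. For
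large $a$, the minimizer therefore solves
\begin{equation}\label{eq:cosh}
\cosh(at)=we^{a^2/2},
\end{equation}
so that $t=a/2+\{\log(2w)+o(1)\}/a$. At this point, both $wG(t)$ and $F_a(t)$ are
asymptotic to $\sqrt{2w}\,\bar\Phi(a/2)$. This proves the first claim.

For $a\le1.1\tau$, the ratio $F_a(\tau)/\Psi_w(a)$ is at most
\begin{equation}\label{eq:small}
1/\Psi_w(1.1\tau)=e^{\{1.21/8+o(1)\}\tau^2}=o\big(e^{\tau^2/6}\big).
\end{equation}
Uniformly over $a>1.1\tau$,
\[
\frac{F_a(\tau)}{\Psi_w(a)}\sim\frac1{\sqrt{2w}}\cdot\frac{a}{4(a-\tau)}
\exp\left\{\frac{\tau^2}6-\frac38\left(a-\frac{4\tau}3\right)^2\right\}.
\]
The factor $a/\{4(a-\tau)\}$ is bounded on this range, and tends to $1$ when
$a-4\tau/3=o(\tau)$. The second claim follows.
\end{proof}

The penalty $\pen(k)=\tau^2k$ cuts at $\tau$. By \eqref{eq:comp}, its inflation is
at most
\begin{equation}\label{eq:fixed}
\max\{pG(\tau),J_w(\tau)\}\qquad\text{for any }w\le(p-\bar s)/\bar s .
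\end{equation}
For $\bar s=\lfloor p/2\rfloor$, $w=1$ and $\tau^2=b\log p$ with $0<b\le2$, this
equals $p^{\max(1-b/2,\,b/6)+o(1)}$. The first exponent is attained at
$\bm\theta=\bm0$. The second is attained with $\bar s$ coordinates equal to
$4\tau/3$, where $R^*=p^{1-2b/9+o(1)}\to\infty$. This gives the BIC and RIC
entries of Table \ref{tab}.

For part (a), let $f(x)=x^{3/2}(1-x)^{-1/2}$, which is increasing on $[0,1)$. Then
$\Gamma_p^4=f(\alpha)\,p/\sqrt{6\pi\log p}$. Suppose that
$bpG(\tau)\sim\Gamma_p$ for a constant $b>0$. It follows that
$\tau^2\sim\frac32\log p$ and
$e^{\tau^2/2}\sim2bp/(\Gamma_p\sqrt{3\pi\log p})$. Hence, by Lemma \ref{l:J},
\begin{equation}\label{eq:const}
\left\{\frac{J_w(\tau)}{\Gamma_p}\right\}^3\longrightarrow
\frac{b}{w^{3/2}f(\alpha)} .
\end{equation}

\paragraph{Lower bound in (a).}
Suppose that, along a subsequence, there are rank-additive rules with
$I_{\bar s}\le c\Gamma_p$, where $c<1$. Let $m=\lceil(1+c)\Gamma_p/2\rceil$, and
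let $\tau$ solve $(p-\bar s)G(\tau)=\Gamma_p$. By Chebyshev's inequality,
\eqref{eq:domhyp} holds for large $p$.

Take $s=\bar s-\lceil p/\log p\rceil$ coordinates equal to $4\tau/3$. Then
$\E M(\tau)=p^{11/12+o(1)}$, which is $o(\bar s-s)$, and $R^*=p^{2/3+o(1)}$. The
binomial variable $M(\tau)$ satisfies $M(\tau)/\E M(\tau)\to1$ in probability,
while $\E V(\tau)+2m=O(\Gamma_p)$. By \eqref{eq:dom}, the risk is at least
$\{1-o(1)\}\E M(\tau)$. Since $(p-s)/s\to w=(1-\alpha)/\alpha$, Lemma \ref{l:J}
and \eqref{eq:const}, with $b=1-\alpha$, give
\[
I_{\bar s}\ge\{1-o(1)\}J_w(\tau)=\{1-o(1)\}\Gamma_p,
\]
which is a contradiction.

\paragraph{Upper bound in (a).}
For real $x$, define $\tau_x$ by $\{p-\min(x_+,\bar s)\}G(\tau_x)=\Gamma_p$. This
is non-increasing in $x$. Comparing $\hat k$ with $\hat k\pm1$ shows that retained
coordinates have $|z_j|\ge\tau_{\hat k}$, and that discarded ones have
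$|z_j|\le\tau_{\hat k+1}\le\tau_{\hat k}$. Almost surely, the loss is therefore
$L(\tau_{\hat k})$, and
\[
|\hat k-s|\le L(\tau_{\hat k})\le\bar L:=V(\tau_{\bar s})+M(\tau_0).
\]
We must show that the risk is at most $\{1+o(1)\}\Gamma_p(1+R^*)$ along any
sequence of signals with $s\le\bar s$. Passing to subsequences, we may assume that
$s/p\to\alpha'\in[0,\alpha]$ and that $\E\bar L/p$ converges.

Suppose first that the latter limit is positive. Since
$\E V(\tau_{\bar s})=o(p)$ and $F_{1.1\tau_0}(\tau_0)\to0$, the number of
coordinates with $0<|\theta_j|\le1.1\tau_0$ is of order $p$. By \eqref{eq:comp},
\eqref{eq:small} and \eqref{eq:const}, we have $p/R^*=o(\Gamma_p)$. This suffices,
because the loss is at most $p$.

Suppose now that $\E\bar L=o(p)$, and fix $\varepsilon\in(0,1/4)$. As $\bar L$ is
a sum of $p$ independent indicators, Hoeffding's inequality gives
$p\,\PP(\bar L>\varepsilon p)\to0$. Put
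$w=(1-\alpha'-\varepsilon)/(\alpha'+\varepsilon)$, so that $ws\le p-s$ for large
$p$. By \eqref{eq:comp}, the risk is at most
\[
\E V(\tau_{s+\varepsilon p})+\E M(\tau_{s-\varepsilon p})+o(1)
\le\frac{\Gamma_p}{1-2\varepsilon}+J_w(\tau_{s-\varepsilon p})R^*+o(1).
\]
Here \eqref{eq:const} applies with $b=1-(\alpha'-\varepsilon)_+$. As
$\varepsilon\to0$, its right-hand side tends to $f(\alpha')/f(\alpha)\le1$. This
completes the proof of (a).

\paragraph{Proof of (b).}
Write $\ell=\sqrt{2\log p}$, $y=y_\vartheta$, $\rho=\rho(\vartheta)$ and
$\tau=y\ell$, so that $pG(\tau)=p^{\rho+o(1)}$. Let $w=p^{\vartheta+o(1)}$. For
$a=x\ell$ with $x>\sqrt\vartheta$, the solution of \eqref{eq:cosh} is asymptotic
to $\{x-d(x)\}\ell$, and $\{x-d(x)\}^2=\vartheta+d(x)^2$. Consequently,
\[
\Psi_w(x\ell)=p^{-d(x)^2+o(1)},\qquad F_{x\ell}(\tau)=p^{-(x-y)_+^2+o(1)} .
\]
Both left-hand sides are monotone in $x$ and at most $1$, and the limiting
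exponents are continuous and vanish for $x\le\sqrt\vartheta$. Hence these
relations hold uniformly over $0<x\le2$. For $a>2\ell$, we have
$F_a(\tau)\le\bar\Phi(a/2)=O(\Psi_1(a))$. It follows that
$J_w(\tau)=p^{\chi(y)+o(1)}=p^{\rho+o(1)}$, and \eqref{eq:fixed} gives the upper
bound.

Conversely, suppose that $I_{\bar s}\le p^{\rho-\varepsilon}$ along a subsequence,
for some $\varepsilon>0$. Then \eqref{eq:domhyp} holds for large $p$, with
$m=\lceil(p-\bar s)G(\tau)/2\rceil$. Let $x$ attain the maximum in $\chi(y)$, and
take $s=\lfloor\bar s/2\rfloor$ coordinates equal to $x\ell$. Since $\chi(y)>0$,
we have $x>\sqrt\vartheta$ and $0<x-d(x)<y$. Thus
$R^*=p^{1-\{x-d(x)\}^2+o(1)}$ grows polynomially, and
$\E M(\tau)=p^{\rho+o(1)}R^*$. As $M(\tau)\le s\le\bar s-s$, \eqref{eq:dom} shows
that the risk is at least $\E M(\tau)-p^{\rho+o(1)}$. Hence
$I_{\bar s}\ge p^{\rho+o(1)}$, which is a contradiction. \qed

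\section{Proof of Theorem \ref{t:corr}}\label{app:corr}

Put $\gamma=(1+K/\kappa^2)/2$, so that $1<\gamma<K/\kappa^2$. Throughout, $c$
denotes constants that depend only on $\kappa$ and $K$. We require the following
case of \citet[Thm.~1]{cdp}. If $\bm\zeta$ is a centered Gaussian vector with unit
variances, whose covariance matrix has no eigenvalue above $\kappa$, then
\begin{equation}\label{eq:cdp}
\E\prod_j\varphi_j(\zeta_j)\le
\prod_j\left\{\E\varphi_j(\zeta_j)^\kappa\right\}^{1/\kappa}
\end{equation}
for all measurable $\varphi_j\ge0$.

\begin{lem}\label{l:counts}
Let $\bm\zeta$ be as above, with at most $p$ coordinates, and let
$U(t)=\#\{j:|\zeta_j|\ge t\}$. For Borel sets $A_j$ and $t\ge0$,
\begin{gather*}
\Big\|\sum_j\mathbf 1(\zeta_j\in A_j)\Big\|_{L^2}
\le c\Big\{1+\sum_j\PP(\zeta_j\in A_j)\Big\},\\
\Big\|\sum_j(\zeta_j^2-t^2)_+\Big\|_{L^2}\le c\{1+pG(t)\},\qquad
\Big\|\sup_{u\in[0,\infty]}\{U(u)-\gamma pG(u)\}\Big\|_{L^2}\le c .
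\end{gather*}
\end{lem}

\begin{proof}
For $f_j\ge0$, let $T=\sum_jf_j(\zeta_j)$ and
$m=\sum_j\E\{e^{f_j(\zeta_j)}-1\}$. By \eqref{eq:cdp},
$\E e^{T/\kappa}\le e^{m/\kappa}$, and so $\PP(T\ge m+x)\le e^{-x/\kappa}$. The
first bound follows on taking indicators. For the second, we take
$f_j(x)=(x^2-t^2)_+/4$, for which $m\le pG(t)$ by \eqref{eq:G}.

For the third, let $pG(u_k)=k$ for $k\in[p]$, and take
$f_j(x)=\mathbf 1(|x|\ge u_k)\log\gamma$. Then, for $x\ge0$,
\[
\PP\{U(u_k)\ge\gamma k+x\}\le
\exp\left[-\{k(\gamma\log\gamma-\gamma+1)+x\log\gamma\}/\kappa\right].
\]
The sum of these bounds over $k$ is at most $c\gamma^{-x/\kappa}$. It remains to
note that the supremum lies between $0$ and $\gamma+\max_k\{U(u_k)-\gamma k\}$.
\end{proof}

We first bound the residual sum of squares on both sides. Let the subscripts
$\mathrm I$ and $\mathrm R$ denote the irrelevant and relevant blocks, and put
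\[
\bm\xi=\mathbf C_{\mathrm{II}}^{-1}\bm z_{\mathrm I},\qquad
\bm\eta=\mathbf C_{\mathrm{RI}}\bm\xi
=\E[\bm z_{\mathrm R}-\bm\theta_{\mathrm R}\mid\bm z_{\mathrm I}],\qquad
\bm v=\bm z_{\mathrm R}-\bm\eta .
\]
The vectors $\bm v$ and $\bm\eta$ are independent. The covariance matrix of
$\bm\xi$ is $\mathbf C_{\mathrm{II}}^{-1}$, whose eigenvalues are at most $\kappa$
and whose diagonal entries lie in $[1,\kappa]$. Hence the standardized vector
$\tilde{\bm\xi}$ satisfies the conditions of Lemma \ref{l:counts}, and
$\xi_j^2\le\kappa\tilde\xi_j^2$.

Extend $\bm\xi$ and $\bm v$ by zeros to vectors in $\mathbb R^p$. Then
$\bm z-\bm v=\mathbf C\bm\xi$, and expanding the quadratic form in \eqref{eq:Q}
gives
\[
Q(\cS)-Q(\cS_0)=\min_{\bm b:\,\bm b_\cS=\bm 0}
\left\{(\bm b-\bm v)^\top\mathbf C^{-1}(\bm b-\bm v)-2\bm\xi^\top\bm b\right\}.
\]
For a lower bound, we replace $\mathbf C^{-1}$ by $\kappa^{-1}\mathbf I$ and
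minimize. For an upper bound, we let $\bm b$ agree with $\bm v$ outside $\cS$.
This yields
\begin{equation}\label{eq:sandwich}
\kappa^{-1}\|\bm v_{\cM(t)}\|^2-\kappa^2\|\tilde{\bm\xi}_{\cV(t)}\|^2
\le Q(\cS(t))-Q(\cS_0)\le\kappa\|\bm v_{\cM(t)}\|^2 .
\end{equation}

Next, we choose a threshold for comparison. Let $h=1+2R^*$. It suffices to prove
that $\E L(\hat t)\le ch$. This is trivial if $h\ge pG(1)$, so we may define
$t_*>1$ by $pG(t_*)=h$. Since $pG(t^\circ)\le2R^*<h$, we have $t_*<t^\circ$, and
therefore $\E M(t_*)\le R^*$. Let $\Xi$ and $\tilde\Xi$ be the suprema in Lemma
\ref{l:counts} for $\bm z_{\mathrm I}$ and $\tilde{\bm\xi}$, respectively, and set
\[
\Delta=h+M(t_*)+\Xi+\tilde\Xi+\sum_{j\in\cS_0}(\tilde\xi_j^2-t_*^2)_+
+\sum_{j\notin\cS_0}(\eta_j^2-t_*^2)_+ .
\]
By the conditional Jensen inequality, replacing $\eta_j$ by $z_j-\theta_j$ cannot
decrease the $L^2$ norm of the last sum. Lemma \ref{l:counts} thus gives
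\begin{equation}\label{eq:Delta}
\E\Delta^2\le ch^2 .
\end{equation}

For $t\le t_*$, the identity in \eqref{eq:H} shows that
\begin{align*}
\|\tilde{\bm\xi}_{\cV(t)}\|^2
&\le t^2V(t)+\int_t^{t_*}2u\,\#\{j\in\cS_0:|\tilde\xi_j|\ge u\}\,du
+\sum_{j\in\cS_0}(\tilde\xi_j^2-t_*^2)_+\\
&\le\gamma pH(t)+t_*^2\Delta .
\end{align*}
The left-hand side is non-increasing in $t$, and $pH(t_*)\le3t_*^2h$. Hence
$\|\tilde{\bm\xi}_{\cV(t)}\|^2\le\gamma pH(t)+ct_*^2\Delta$ for all $t$. Further,
$v_j^2\le2z_j^2+2\eta_j^2$ implies that $\|\bm v_{\cM(t_*)}\|^2\le4t_*^2\Delta$.
We now compare \eqref{eq:crit} at $\hat t$ and at $t_*$. By \eqref{eq:sandwich},
and because $K>\gamma\kappa^2$,
\begin{equation}\label{eq:basic}
\|\bm v_{\cM(\hat t)}\|^2+pH(\hat t)\le ct_*^2\Delta .
\end{equation}

To count the misses, observe that \eqref{eq:basic} gives
\[
M(\hat t)\le c\Delta+\#\{j\notin\cS_0:|v_j|<t_*\}.
\]
Each $\eta_j$ is centered and normal, has variance at most $1$, and is independent
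of $v_j$. Since $t_*>1$, on the event $|v_j|<t_*$ we have
\[
\PP\left(|v_j+\eta_j|<t_*\mid v_j\right)\ge\PP(0\le Z<1)>1/3 .
\]
Thus $\E M(\hat t)\le c\,\E\Delta+3\,\E M(t_*)\le ch$.

To count the false positives, we use $V(\hat t)\le\gamma pG(\hat t)+\Delta$. If
$\hat t\ge t_*/2$, then \eqref{eq:H} and \eqref{eq:basic} give
$pG(\hat t)\le c\Delta$. If $\hat t<t_*/2$, then \eqref{eq:G}, \eqref{eq:H} and
\eqref{eq:basic} give
\[
ct_*^2\Delta\ge pH(t_*/2)\ge\tfrac14t_*^2\,h\,e^{3t_*^2/8}.
\]
In this case $t_*^2\le c\Delta/h$, and so
$pG(\hat t)\le pH(\hat t)\le c\Delta^2/h$. As $\Delta\ge h$, both cases yield
$V(\hat t)\le c\Delta^2/h$. By \eqref{eq:Delta}, $\E V(\hat t)\le ch$, which
completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Abraham et al.(2024)]{acr}
K. Abraham, I. Castillo, and \'E. Roquain. Sharp multiple testing boundary for
sparse sequences. \emph{Annals of Statistics}, 52, 2024. arXiv:2109.13601.

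\bibitem[Abramovich et al.(2006)]{abdj}
F. Abramovich, Y. Benjamini, D. L. Donoho, and I. M. Johnstone. Adapting to
unknown sparsity by controlling the false discovery rate. \emph{Annals of
Statistics}, 34, 2006.

\bibitem[Benjamini and Hochberg(1995)]{bh}
Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical
and powerful approach to multiple testing. \emph{Journal of the Royal
Statistical Society B}, 57, 1995.

\bibitem[Birg\'e and Massart(2007)]{bm}
L. Birg\'e and P. Massart. Minimal penalties for Gaussian model selection.
\emph{Probability Theory and Related Fields}, 138, 2007.

\bibitem[Bogdan et al.(2011)]{bcfg}
M. Bogdan, A. Chakrabarti, F. Frommlet, and J. K. Ghosh. Asymptotic
Bayes-optimality under sparsity of some multiple testing procedures.
\emph{Annals of Statistics}, 39, 2011.

\bibitem[Bogdan et al.(2015)]{slope}
M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Cand\`es. SLOPE:
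adaptive variable selection via convex optimization. \emph{Annals of Applied
Statistics}, 9, 2015.

\bibitem[Butucea et al.(2018)]{bnst}
C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov. Variable selection
with Hamming loss. \emph{Annals of Statistics}, 46, 2018.

\bibitem[Chen et al.(2015)]{cdp}
W.-K. Chen, N. Dafnis, and G. Paouris. Improved H\"older and reverse H\"older
inequalities for Gaussian random vectors. \emph{Advances in Mathematics}, 280,
2015.

\bibitem[Foster and George(1994)]{fg}
D. P. Foster and E. I. George. The risk inflation criterion for multiple
regression. \emph{Annals of Statistics}, 22, 1994.

\bibitem[Ho and Nguyen(2025)]{hn}
K. L. K. Ho and H. D. Nguyen. Variable selection via thresholding.
arXiv:2503.21137, 2025.

\bibitem[Ji and Jin(2012)]{jj}
P. Ji and J. Jin. UPS delivers optimal phase diagram in high-dimensional
variable selection. \emph{Annals of Statistics}, 40, 2012.

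\bibitem[Kac(1954)]{kac}
M. Kac. Toeplitz matrices, translation kernels and a related problem in
probability theory. \emph{Duke Mathematical Journal}, 21, 1954.

\bibitem[Kingman(1962)]{kingman}
J. F. C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika}, 49,
1962.

\bibitem[Neuvial and Roquain(2012)]{nr}
P. Neuvial and \'E. Roquain. On false discovery rate thresholding for
classification under sparsity. \emph{Annals of Statistics}, 40, 2012.

\bibitem[Rabinovich et al.(2020)]{rrjw}
M. Rabinovich, A. Ramdas, M. I. Jordan, and M. J. Wainwright. Optimal rates and
tradeoffs in multiple testing. \emph{Statistica Sinica}, 30, 2020.

\bibitem[Soloff et al.(2024)]{sxf}
J. A. Soloff, D. Xiang, and W. Fithian. The edge of discovery: controlling the
local false discovery rate at the margin. \emph{Annals of Statistics}, 52, 2024.

\bibitem[Spitzer(1956)]{spitzer}
F. Spitzer. A combinatorial lemma and its application to probability theory.
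\emph{Transactions of the American Mathematical Society}, 82, 1956.

\bibitem[Wadekar and Soloff(2026)]{ws}
A. S. Wadekar and J. A. Soloff. Calibration without labels in multiple testing.
arXiv:2606.19737, 2026.

\end{thebibliography}
\end{document}
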